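\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\err}{\textup{Err}}

\title{Consensus based optimization with memory effects:\\ a short proof of convergence in mean-field law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work we give a short proof of the theorem of Borghi, Grassi and Pareschi on the global convergence of mean-field Consensus-Based Optimization (CBO) with memory effects. The known proof controls the error and the consensus point together, by a continuation argument in time. We estimate a single number instead, the time integral of the error. Since a personal best is a weighted average of past positions, this number satisfies a linear inequality which can be solved at once. Only It\^o's formula and Jensen's inequality are needed, and no assumption is added. The same estimates give the exact exponential rate, and a small change removes the local convexity hypothesis for locally Lipschitz objectives.
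\end{abstract}

\tableofcontents

\section{Introduction}

Particle methods for global optimization move a population of candidate solutions towards the best regions found so far, while random perturbations keep the search going. In Consensus-Based Optimization (CBO) \cite{pinnau,carrillo} the target of this motion is a Gibbs-weighted mean of the population, called the consensus point. Such a mean makes sense for a probability measure, so the method can be studied through a mean-field model. Fornasier, Klock and Riedl \cite{fkr,fkraniso} proved global convergence of this model by following the expected squared distance to the minimizer.

In CBO with memory effects (CBO-ME), each particle also stores a personal best, and the consensus point is the weighted mean of the stored positions. Continuous-in-time models of personal bests were proposed by Totzeck and Wolfram \cite{tw} and by Grassi and Pareschi \cite{gp}. Building on the latter, Borghi, Grassi and Pareschi proved that mean-field CBO-ME reaches any prescribed accuracy if the time horizon and the inverse temperature are large \cite[Theorem 4.1]{bgp}. Their proof adapts the technique of \cite{fkr,fkraniso}. So does the independent work of Riedl \cite{riedl}, which concerns a different memory rule and allows further drift terms. For second-order models with memory there is a variance-based analysis, which requires well-prepared data \cite{hqr}, see also \cite{hkt}.

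The main difficulty in the approach of \cite{fkr,fkraniso,bgp} is a circular dependence. The error decreases if the consensus point is accurate, but the accuracy of the consensus point is estimated in terms of the error. These works break the circle by a continuation, or bootstrap, argument. A bootstrap is also used in the recent analysis of a memoryless swarm model in \cite{bhk}. For the theorem of \cite{bgp} we know of no argument other than the original one.

In this work we show that CBO-ME does not need this step. The time integral of the error is the quantity dissipated by the drift, and it also bounds the second moment of the personal bests. The circle therefore reduces to one linear inequality for one finite number. All that we need to know about the memory follows from writing the personal best as an average along the trajectory. The resulting proof takes about a page and a half and relies on no result from the CBO literature.

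Section \ref{sec:model} recalls the model. In Section \ref{sec:analysis} we state the theorem, compare the two proofs and give two complements. Section \ref{sec:conclusions} contains closing comments, and Appendix \ref{app} contains the complete proofs.

\section{Mean-field dynamics with memory effects}
\label{sec:model}

We wish to minimize a function $\F\in C(\RR^d,\RR)$. Given parameters $\lambda,\sigma,\nu,\alpha,\beta>0$, the position $X_t$ and the personal best $Y_t$ of a typical particle evolve by
\begin{equation}
\begin{cases}
dX_t=\lambda\,(m_t-X_t)\,dt+\sigma\,(m_t-X_t)\otimes dB_t\,,\\[2pt]
dY_t=\nu\,(X_t-Y_t)\,S^\beta(X_t,Y_t)\,dt\,,
\end{cases}
\qquad X_0=Y_0\sim\rho_0\,.
\label{eq:sde}
\end{equation}
Here $B$ is a $d$-dimensional Brownian motion and $\otimes$ multiplies vectors entry by entry. The function $S^\beta$ is a smooth switch, which lets the memory move only when the current position improves on it. The consensus point is
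\begin{equation}
m_t=\frac{\EE\big[Y_t\,e^{-\alpha\F(Y_t)}\big]}{\EE\big[e^{-\alpha\F(Y_t)}\big]}\,.
\label{eq:m}
\end{equation}

We write $|\cdot|$ for the Euclidean norm. A solution on $[0,T]$ is a continuous adapted process $(X,Y)$ for which the expectations and integrals above exist and \eqref{eq:sde} holds. The It\^o integral is defined when $\int_0^T|m_t-X_t|^2dt<\infty$ almost surely. As $X$ is continuous and $m$ is deterministic, every solution thus satisfies
\begin{equation}
\int_0^T|m_t|^2\,dt<\infty\,.
\label{eq:L2}
\end{equation}
Solutions are constructed in \cite[Proposition 4.1]{bgp} for locally Lipschitz objectives of quadratic growth. As in that paper, the convergence theorem concerns any given solution and does not assume these conditions.

\section{Theoretical analysis}
\label{sec:analysis}

\subsection{Convergence in mean-field law}

The hypotheses are those of \cite[Assumptions 4.2 and 4.3]{bgp}, with the same labels.

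\begin{assumption}[Objective function]\label{ass:F}
There are constants $\eta,\gamma>0$ and $0<R_1<R_0$ for which the following hold.
\begin{enumerate}[label=\textup{A\arabic*},leftmargin=35pt]
\item\label{A1} $\F$ has exactly one global minimizer $x^*$.
\item\label{A2} $\F(x)-\F(x^*)\geq\eta\,\min\{\|x-x^*\|_\infty,R_0\}^\gamma$ for all $x\in\RR^d$.
\item\label{A3} $\F$ is convex on the cube $\{x:\|x-x^*\|_\infty\leq R_1\}$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Switching function]\label{ass:S}
The function $S^\beta:\RR^{2d}\to[0,2]$ has the following properties.
\begin{enumerate}[label=\textup{A\arabic*},leftmargin=35pt,start=4]
\item\label{A4} $S^\beta(x,y)=2\psi\big(\beta(\F(y)-\F(x))\big)$, where $\psi\in C^1(\RR,[0,1])$ is non-decreasing and $1$-Lipschitz.
\item\label{A5} $S^\beta(x,y)=0$ whenever $\F(x)\geq\F(y)$.
\end{enumerate}
\end{assumption}

We measure the error by $\err(t):=\EE|X_t-x^*|^2$. By Fatou's lemma this function is lower semicontinuous, so it attains its minimum on compact intervals.

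\begin{theorem}[Convergence in mean-field law]\label{t:main}
Let Assumptions \ref{ass:F} and \ref{ass:S} hold, and let $2\lambda>\sigma^2$. Suppose that $\rho_0$ has a finite second moment and that $x^*\in\textup{supp}(\rho_0)$.

For every $\ve>0$ there are $T,\alpha_0>0$ such that, for all $T^*\geq T$ and $\alpha\geq\alpha_0$, every solution to \eqref{eq:sde} on $[0,T^*]$ satisfies
\begin{equation}
\min_{t\in[0,T^*]}\err(t)\;\leq\;\frac1T\int_0^T\err(t)\,dt\;\leq\;\ve\,.
\label{eq:main}
\end{equation}
\end{theorem}

The whole proof is in Appendices \ref{a:lemma} and \ref{a:main}.

\begin{remark}
Theorem \ref{t:main} contains \cite[Theorem 4.1]{bgp}, which assumes a finite fourth moment and bounds the left-hand side of \eqref{eq:main}. From \ref{A4} we use only that $S^\beta$ is continuous with values in $[0,2]$. In particular, $T$ and $\alpha_0$ do not depend on $\beta$ or $\psi$.
\end{remark}

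\subsection{Comparison with the earlier proof}

The proof in \cite[Appendix A.3]{bgp} rests on four auxiliary results. Two are imported from \cite{fkraniso}: a quantitative Laplace principle and a differential inequality for the error. The third is a Gr\"onwall estimate for the second moment of $Y_t$. The fourth is the invariance of a sublevel set, obtained from normal and tangent cones and a projected differential equation. One then introduces the last time up to which the error exceeds $\ve$ and $|m_t-x^*|$ stays below a moving threshold. A second Gr\"onwall estimate and a discussion of three cases conclude the argument.

We work instead with $I=\int_0^T\err(t)\,dt$. For any small $r>0$ we show that
\[
\kappa I\leq\err(0)+K\int_0^T|m_t-x^*|^2\,dt\,,
\qquad
|m_t-x^*|^2\leq r^2+\theta\,\big(\err(0)+2\nu I\big)\,,
\]
where $\kappa,K>0$ depend only on $\lambda,\sigma$, and $\theta\to0$ as $\alpha\to\infty$. Both estimates hold on all of $[0,T]$ and for every $\alpha$, so there is no smallness condition to propagate. Inserting the second into the first proves the theorem. The moving threshold, the case distinction and the two Gr\"onwall estimates disappear. The cones are not needed either, because the moment bound and the invariance are both Jensen's inequality for one explicit average.

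Several ideas are inherited. The error functional, its evolution, and the splitting of the Gibbs mean into a near and a far part come from \cite{fkr,fkraniso}. Estimate \eqref{eq:cons} below is an elementary form of their Laplace principle. The observation that personal bests cannot leave a small convex sublevel set is due to \cite[Lemma A.4]{bgp}. Weighted averages of the past trajectory, with other weights, serve as a definition of memory in \cite{tw}. Finally, bounding the best error by an averaged error is a standard device in stochastic approximation, see e.g.\ \cite{njls}. Our contribution is to derive both memory estimates from the averaging formula and to close the argument on $I$.

\subsection{Convergence rate and role of convexity}

The two results of this section are not used in the proof of Theorem \ref{t:main}. A time average needs a horizon of order $1/\ve$, whereas the proof in \cite{bgp} provides one of order $\log(1/\ve)$. This information is not lost: once $I$ is bounded, our estimates determine the limit of the whole error curve.

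\begin{corollary}[Exponential rate]\label{c:rate}
Under the assumptions of Theorem \ref{t:main}, fix any $T>0$ and take, for each large $\alpha$, a solution to \eqref{eq:sde} on $[0,T]$. As $\alpha\to\infty$,
\[
m_t\to x^*\quad\text{and}\quad\err(t)\to\err(0)\,e^{-(2\lambda-\sigma^2)t}\qquad\text{uniformly on }[0,T]\,.
\]
\end{corollary}

For $\ve<\err(0)$, let $T_\ve=\log(\err(0)/\ve)/(2\lambda-\sigma^2)$. For any fixed $T^*>T_\ve$ the accuracy $\ve$ is thus reached on $[0,T^*]$ when $\alpha$ is large, and for any fixed $T^*<T_\ve$ it is not. The proof in \cite{bgp} uses the horizon $2T_\ve$. The range $T^*>T_\ve$ is the one known for CBO without memory \cite{fkraniso}.

Convexity enters our argument at a single point, where a weaker condition is enough.

\begin{proposition}[Convergence without local convexity]\label{p:lip}
Theorem \ref{t:main} and Corollary \ref{c:rate} remain true, with $\alpha_0$ now depending also on $\beta$, if \ref{A3} is replaced by the existence of $L>0$ such that
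\begin{equation}
\F(x)-\F(x^*)\leq L\,|x-x^*|\qquad\text{whenever }|x-x^*|\leq R_1\,.
\label{eq:calm}
\end{equation}
\end{proposition}

Condition \eqref{eq:calm} holds for every locally Lipschitz $\F$. Hence \ref{A3} can be dropped for all objectives covered by the existence result of \cite{bgp}. Both statements are proved in Appendix \ref{a:extra}.

\section{Conclusions}
\label{sec:conclusions}

We have derived the convergence of CBO-ME in mean-field law from one linear inequality for the time-integrated error. This is possible because the memory keeps a fixed amount of mass near the minimizer, wherever the consensus point may be. Without memory, the lower bound on this mass in \cite[Proposition 2]{fkraniso} depends on the consensus point, and our argument does not apply as it stands. All our statements concern the mean-field model. The finite particle system and the random selection strategy of \cite{bgp} are not treated here.

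\appendix

\section{Proofs}
\label{app}

\subsection{Notation and auxiliary lemma}
\label{a:lemma}

Translating the space and adding a constant to $\F$, we may assume $x^*=0$ and $\F(0)=0$. Fix $T>0$ and $r\in(0,R_1]$, to be chosen later, and put
\[
\delta:=\frac\eta2\Big(\frac r{\sqrt d}\Big)^{\gamma}\,,\qquad
p:=\rho_0(\{\F<\delta\})\,,\qquad
\theta:=\frac{e^{-\alpha\delta}}{p}\,.
\]
We have $p>0$ because $\{\F<\delta\}$ is an open neighborhood of $0\in\textup{supp}(\rho_0)$. Since $\|x\|_\infty\leq|x|\leq\sqrt d\,\|x\|_\infty$, conditions \ref{A2} and \ref{A3} give
\begin{equation}
\F\geq2\delta\ \text{ on }\{|x|>r\}\,,\qquad \F\text{ is convex on }\{|x|\leq r\}\,.
\label{eq:geom}
\end{equation}

\begin{lemma}\label{l:memory}
Almost surely, for all $t\in[0,T]$,
\begin{enumerate}[label=\textup{(\roman*)}]
\item $|Y_t|^2\leq|X_0|^2+2\nu\int_0^t|X_s|^2\,ds$;
\item if $\F(X_0)<\delta$, then $\F(Y_t)<\delta$.
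\end{enumerate}
\end{lemma}

\begin{proof}
Let $w_t=\exp\big(\nu\int_0^tS^\beta(X_s,Y_s)\,ds\big)$. The equation for $Y$ reads $(wY)'=w'X$, so
\begin{equation}
Y_t=\frac1{w_t}\,X_0+\int_0^t\frac{w'_s}{w_t}\,X_s\,ds\,.
\label{eq:avg}
\end{equation}
The weights are non-negative and have total mass one. Moreover $1/w_t\leq1$ and $w_s'/w_t\leq2\nu$. Jensen's inequality for $|\cdot|^2$ gives (i).

Now let $\F(X_0)<\delta$, and suppose that there is a first time $t$ with $\F(Y_t)=\delta$. If $s\leq t$ and $w'_s>0$, then $\F(X_s)<\F(Y_s)\leq\delta$ by \ref{A5}. So \eqref{eq:avg} is an average of points at which $\F<\delta$. By \eqref{eq:geom} these points lie in a closed ball on which $\F$ is convex. Jensen's inequality for $\F$ gives $\F(Y_t)<\delta$, and this contradiction proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
\label{a:main}

\begin{proof}[Proof of Theorem \ref{t:main}]
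Set
\[
I:=\int_0^T\EE|X_t|^2\,dt\,,\qquad \kappa:=\lambda-\frac{\sigma^2}2>0\,,\qquad K:=\sigma^2+\frac{(\lambda-\sigma^2)^2}{\kappa}\,.
\]

\textbf{Step 1.} We bound $I$ in terms of $m$. By It\^o's formula,
\begin{equation}
d|X_t|^2=\Big(-2\kappa|X_t|^2+2(\lambda-\sigma^2)\langle X_t,m_t\rangle+\sigma^2|m_t|^2\Big)\,dt+dN_t\,,
\label{eq:ito}
\end{equation}
where $N$ is a continuous local martingale with $N_0=0$. As $2ab\leq\kappa a^2+b^2/\kappa$, the drift is at most $-\kappa|X_t|^2+K|m_t|^2$. Integrate up to localizing times $\tau_n\uparrow T$, discard the term $|X_{\tau_n}|^2\geq0$ and take expectations. Monotone convergence and \eqref{eq:L2} yield
\begin{equation}
\kappa I\leq\err(0)+K\int_0^T|m_t|^2\,dt<\infty\,.
\label{eq:energy}
\end{equation}

\textbf{Step 2.} We bound $m$ in terms of $I$. Let $t\in[0,T]$. Lemma \ref{l:memory}(ii) gives $\PP(\F(Y_t)<\delta)\geq p$, hence $\EE[e^{-\alpha\F(Y_t)}]\geq pe^{-\alpha\delta}$. Apply Jensen's inequality to \eqref{eq:m} and split the numerator according to $|Y_t|\leq r$ or $|Y_t|>r$. By \eqref{eq:geom} and Lemma \ref{l:memory}(i),
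\begin{equation}
|m_t|^2\leq\frac{\EE\big[|Y_t|^2e^{-\alpha\F(Y_t)}\big]}{\EE\big[e^{-\alpha\F(Y_t)}\big]}
\leq r^2+\frac{e^{-2\alpha\delta}\,\EE|Y_t|^2}{p\,e^{-\alpha\delta}}
\leq r^2+\theta\,\big(\err(0)+2\nu I\big)\,.
\label{eq:cons}
\end{equation}

\textbf{Step 3.} Inserting \eqref{eq:cons} into \eqref{eq:energy}, we find
\[
\kappa I\leq\err(0)+KTr^2+KT\theta\,\big(\err(0)+2\nu I\big)\,.
\]
Since $\delta$ and $p$ do not depend on $\alpha$, there is $\alpha_0>0$ such that $KT\theta\leq\min\{1,\kappa/(4\nu)\}$ for all $\alpha\geq\alpha_0$. The last term is then at most $\err(0)+\kappa I/2$. As $I$ is finite, we obtain
\begin{equation}
\frac IT\leq\frac{4\,\err(0)}{\kappa T}+\frac{2Kr^2}{\kappa}\,.
\label{eq:final}
\end{equation}
Choose $T\geq8\,\err(0)/(\kappa\ve)$ and $r^2\leq\kappa\ve/(4K)$, and take the corresponding $\alpha_0$. Then $I/T\leq\ve$. The minimum of $\err$ over $[0,T^*]\supseteq[0,T]$ is at most the average $I/T$, which proves \eqref{eq:main}.
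\end{proof}

\subsection{Proof of Corollary \ref{c:rate} and Proposition \ref{p:lip}}
\label{a:extra}

\begin{proof}[Proof of Corollary \ref{c:rate}]
Let $M=\sup_{t\leq T}|m_t|$. For any $T$ and $r$, estimate \eqref{eq:final} holds when $\alpha$ is large, so $I$ stays bounded as $\alpha\to\infty$. Then \eqref{eq:cons} gives $\limsup_{\alpha\to\infty}M\leq r$. Since $r\in(0,R_1]$ is arbitrary, $M\to0$.

By \eqref{eq:energy}, the coefficients of the equation for $X$ are square integrable with respect to $dt\,d\PP$. Doob's inequality therefore gives $\EE\sup_{t\leq T}|X_t|^2<\infty$. Consequently
\[
\langle N\rangle_T^{1/2}\leq2\sigma\sqrt T\,\sup_{t\leq T}|X_t|\,(M+|X_t|)
\]
is integrable, and $N$ is a martingale by the Burkholder--Davis--Gundy inequality. Taking expectations in \eqref{eq:ito} and solving the resulting linear equation, we get
\[
\err(t)-\err(0)\,e^{-2\kappa t}=\int_0^te^{-2\kappa(t-s)}\Big(2(\lambda-\sigma^2)\langle\EE X_s,m_s\rangle+\sigma^2|m_s|^2\Big)\,ds\,.
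\]
By the Cauchy--Schwarz inequality, the right-hand side has absolute value at most $2|\lambda-\sigma^2|M\sqrt{TI}+\sigma^2TM^2$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lip}]
Convexity served only to show that $\PP(\F(Y_t)<\delta)\geq p$ on $[0,T]$ for some $p>0$ independent of $\alpha$. Since $T$ and $r$ are fixed before $\alpha$, the constant $p$ may depend on both. We find such a constant using \eqref{eq:calm}.

Choose $b\in(0,r]$ with $Lb<\delta$. Suppose that $|y|\leq b$ and $S^\beta(x,y)>0$. Then $0\leq\F(x)<\F(y)\leq L|y|<\delta$, so $|x|\leq r$ by the first part of \eqref{eq:geom}. Condition \ref{A5} implies $\psi(0)=0$, so \ref{A4} gives $S^\beta(x,y)\leq2\beta L|y|$. With $c=4\nu\beta Lr$, we conclude that
\[
\big|\nu\,(x-y)\,S^\beta(x,y)\big|\leq c\,|y|\qquad\text{for all }x\in\RR^d,\ |y|\leq b\,.
\]
Let $|X_0|<be^{-cT}$. By Gr\"onwall's inequality, $|Y_t|\leq e^{ct}|X_0|<b$ for $t\leq T$ up to the first time at which $|Y_t|=b$. Hence no such time exists in $[0,T]$, and $\F(Y_t)\leq Lb<\delta$ on this interval. We may take $p=\rho_0(\{|x|<be^{-cT}\})>0$.
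\end{proof}

\begin{thebibliography}{99}

\bibitem{bgp}
G.~Borghi, S.~Grassi, and L.~Pareschi.
Consensus based optimization with memory effects: random selection and applications.
\emph{Chaos Solitons Fractals}, 174:113859, 2023.
Statements are numbered as in arXiv:2301.13242.

\bibitem{bhk}
G.~Borghi, H.~Huang, and D.~Kim.
Long-time stability and convergence of particle swarm optimization.
arXiv:2607.24696, 2026.

\bibitem{carrillo}
J.~A. Carrillo, Y.-P. Choi, C.~Totzeck, and O.~Tse.
An analytical framework for consensus-based global optimization method.
\emph{Math. Models Methods Appl. Sci.}, 28:1037--1066, 2018.

\bibitem{fkraniso}
M.~Fornasier, T.~Klock, and K.~Riedl.
Convergence of anisotropic consensus-based optimization in mean-field law.
In \emph{Applications of Evolutionary Computation}. Springer, 2022. arXiv:2111.08136.

\bibitem{fkr}
M.~Fornasier, T.~Klock, and K.~Riedl.
Consensus-based optimization methods converge globally.
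\emph{SIAM J. Optim.}, 34:2973--3004, 2024.

\bibitem{gp}
S.~Grassi and L.~Pareschi.
From particle swarm optimization to consensus based optimization: stochastic modeling and mean-field limit.
\emph{Math. Models Methods Appl. Sci.}, 31:1625--1657, 2021.

\bibitem{hkt}
F.~Hoffmann, D.~Kim, and R.~Teegavarapu.
From consensus-based optimization to particle swarm optimization: convergence guarantees under drift-diffusion coupling.
arXiv:2609.17002, 2026.

\bibitem{hqr}
H.~Huang, J.~Qiu, and K.~Riedl.
On the global convergence of particle swarm optimization methods.
\emph{Appl. Math. Optim.}, 88:30, 2023.

\bibitem{njls}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM J. Optim.}, 19:1574--1609, 2009.

\bibitem{pinnau}
R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin.
A consensus-based model for global optimization and its mean-field limit.
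\emph{Math. Models Methods Appl. Sci.}, 27:183--204, 2017.

\bibitem{riedl}
K.~Riedl.
Leveraging memory effects and gradient information in consensus-based optimization: on global convergence in mean-field law.
arXiv:2211.12184, 2022.

\bibitem{tw}
C.~Totzeck and M.-T. Wolfram.
Consensus-based global optimization with personal best.
\emph{Math. Biosci. Eng.}, 17:6026--6044, 2020.

\end{thebibliography}

\end{document}
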